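\documentclass[11pt,a4paper]{article}

\usepackage{amsmath, amsthm, amssymb, natbib}

\newtheorem{Definition}{Definition}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Corollary}{Corollary}[section]

\newcommand{\conv}{\operatorname{conv}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\Vc}{V_{\rm corr}}

\begin{document}

\title{Classification of multivariate contingent claims by the computational complexity of upper hedging prices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We determine which multivariate European contracts can be priced efficiently by superhedging in the lattice binomial model.
Fix a finite family of efficiently computable contracts with polynomially growing Lipschitz constants, and consider long portfolios of them with arbitrary underlying assets and strikes.
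The number of assets, the sizes of the moves and an inverse polynomial accuracy are part of the input.
If all contracts are supermodular, a known formula gives the upper hedging price in polynomial time.
We prove that there is no other tractable case unless P\,=\,NP.
The remaining families are NP-complete if all contracts are quadratic up to single-asset terms, and PSPACE-complete otherwise.
The same classification holds in the Black-Scholes-Barenblatt limit.
It also holds for Brownian assets with unrestricted dynamic correlation, except that the quadratic case becomes polynomial.
In particular, portfolios of two-asset spread options are PSPACE-complete, even with equal volatilities.
We also show that the supermodular case becomes PSPACE-hard if a third move is allowed, or if early exercise with date-dependent exercise values is allowed.
\end{abstract}

\section{Introduction}
A market of several assets is incomplete as soon as their dependence is left unspecified, even if each asset follows a complete model such as that of \cite{Cox}.
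The seller of a multivariate contingent claim is then led to the upper hedging price, the least capital from which the claim can be covered in every scenario.
In discrete time this price is the value of a game between Investor and Market \citep{Shafer,Nakajima}.
In continuous time it solves a Black-Scholes-Barenblatt equation \citep{Avellaneda,Romagnoli}.
Both descriptions lead to computations that are exponential in the number of assets.

\cite{MT} found a class of claims for which this cost can be avoided.
They proved that, in the lattice binomial model, a European option with a supermodular payoff is priced by a single measure, which is read off from the extension of \cite{Lovasz}.
Related formulas are due to \cite{Kolokoltsov} for submodular payoffs on few assets and to \cite{Kedra,Kedra2} for supermodular payoffs.
Matsuda and Takemura observed that the maximization in each round becomes intractable for submodular payoffs on many assets, and they proposed general move sets and American options as further problems.
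Their work raises the question of whether supermodularity is one tractable class among many or the only one.

Existing hardness results do not settle this question.
\cite{Altschuler} proved NP-hardness for several static problems with given marginals, including pairwise costs and the single-round submodular problem.
\cite{Braverman} proved PSPACE-hardness for compound options, where the decisions to be optimized are nested in the contract itself.
For one asset, \cite{Lam} gave a polynomial approximation algorithm for monotone Lipschitz payoffs.
For several assets, recent work concentrates on numerical methods and their a posteriori certification \citep{Abbas}.

In this paper, we answer the question for every finite family of contracts that satisfies mild growth and computability conditions.
A portfolio consists of long positions in these contracts, each written on its own choice of assets and strikes.
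We show that exactly three cases occur (Theorem \ref{th_main}).
If all contracts are supermodular, the price can be computed in polynomial time.
If they are not, but all are quadratic up to single-asset terms, the problem is NP-complete.
In every other case it is PSPACE-complete.
This holds for finitely many rounds and in the continuous-time limit.
For Brownian assets with unrestricted dynamic correlation, the only change is that the quadratic case is a semidefinite program.
The form of this statement follows the classifications of valued constraint satisfaction problems \citep{Cohen,Thapper}.
The appearance of PSPACE is caused by the adaptivity of Market alone.

Thus one option on the maximum of two assets has a closed-form price, whereas a portfolio of such options on overlapping pairs is PSPACE-complete.
The distinction between NP and PSPACE also has a meaning for hedging.
In the first two cases nearly optimal superreplicating strategies have descriptions of polynomial size.
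In the third case they do not, unless the polynomial hierarchy collapses.
Finally, we show that both extensions proposed by \cite{MT} meet the same obstruction.
Supermodular payoffs are PSPACE-hard if some assets have three moves, and American options are PSPACE-hard even if their date-dependent exercise values are affine.

Throughout, prices are additive, the number of assets is unbounded, and the required accuracy is inverse polynomial.
The general reduction chooses small and unequal volatilities.
For spread options and for the last two results, all nonzero moves can be $\pm1$.

Section 2 formulates the problem and proves the upper bounds on its complexity.
Section 3 shows that cubic payoffs are PSPACE-hard.
Section 4 simulates cubic payoffs by arbitrary contracts and derives the classification.
Section 5 treats trinomial moves and American options, and Section 6 concludes.
A convergence estimate is proved in Appendix A.

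\section{Upper hedging prices of portfolios}

\subsection{Definitions and notation}
Let $\chi\subset\mathbb{R}^d$ be a finite move set whose convex hull contains the origin in its interior.
In round $n=1,\dots,N$, Investor chooses $M_n\in\mathbb{R}^d$, Market chooses $x_n\in\chi$, and Investor gains $M_n^\top x_n$.
Put $S_n=x_1+\dots+x_n$.
For $F:\mathbb{R}^d\to\mathbb{R}$, let $V_N(F)$ be the least initial capital from which Investor can end with at least $F(S_N/\sqrt N)$ on every path.

Let $\mathcal{P}(\chi)$ be the set of risk neutral measures, that is, of laws on $\chi$ with mean zero.
By Propositions 2.1 and 2.2 of \cite{MT}, $V_N(F)=v_N(0)$, where
\begin{equation}
	v_0=F,\qquad v_{k+1}(s)=\sup_{p\in\mathcal{P}}E_p\,v_k(s+x/\sqrt N) \label{rec}
\end{equation}
with $\mathcal{P}=\mathcal{P}(\chi)$.
The supremum is attained by a measure supported on the $d+1$ vertices of a simplex.
Except in Section 5.1, we use the \textit{lattice binomial model}
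\[
	\chi=\{-a^{(1)},b^{(1)}\}\times\dots\times\{-a^{(d)},b^{(d)}\},\qquad a^{(i)},b^{(i)}>0 .
\]
The volatility of asset $i$ is $\sigma_i=(a^{(i)}b^{(i)})^{1/2}$.
The model is \textit{symmetric} if $a^{(i)}=b^{(i)}$ for all $i$.

Let $\Theta$ be a compact convex set of positive semidefinite matrices.
A \textit{$\Theta$-martingale} is a continuous martingale $S$, in any filtration, with $S(0)=0$ and $d\langle S\rangle/dt\in\Theta$.
Define
\[
	U_\Theta(F)=\sup\{E\,F(S(1))\mid S\ \text{is a $\Theta$-martingale}\}.
\]
This is the control representation of the solution at $(s,t)=(0,1)$ of the Black-Scholes-Barenblatt equation
$\partial_t u=\frac12\max_{\Sigma\in\Theta}{\rm Tr}(\Sigma\nabla^2u)$ with $u(\cdot,0)=F$.
We write $V_\infty(F)$ for $U_\Theta(F)$ when $\Theta$ is the set $\Theta_\chi$ of covariance matrices of $\mathcal{P}(\chi)$.
We write $\Vc(F)$ when $\Theta$ consists of all positive semidefinite matrices with diagonal $(\sigma_1^2,\dots,\sigma_d^2)$.
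In both cases each asset is a Brownian motion with volatility $\sigma_i$, and only the dependence is uncertain.
For $\chi=\{-1,1\}^d$ the two sets are
\[
	\mathcal{C}=\conv\{vv^\top\mid v\in\{-1,1\}^d\}\quad\subset\quad\mathcal{E}=\{\text{correlation matrices}\}.
\]

The convergence $V_N\to V_\infty$ is known \citep{MT,Peng}.
We need a version that is polynomial in the dimension.

\begin{Lemma}\label{lem_rate}
Let $\mathcal{P}$ be a set of finitely supported laws with mean zero on $\{|x|\le B\}\subset\mathbb{R}^d$, and let $\Theta$ be the closed convex hull of their covariance matrices.
Suppose $|F(s)-F(s')|\le A(1+|s|+|s'|)^{k}|s-s'|$ with $k$ fixed.
Then the recursion \eqref{rec} satisfies $|v_N(0)-U_\Theta(F)|\le\varepsilon$ whenever $N$ exceeds a fixed polynomial in $d$, $A$, $B$ and $1/\varepsilon$.
\end{Lemma}
\begin{proof}
See Appendix A.
\end{proof}

\subsection{Contracts and the pricing problem}
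\begin{Definition}
A \textit{contract} is a function $f:\mathbb{R}^r\to\mathbb{R}$ that satisfies
$|f(x)-f(y)|\le C(1+|x|+|y|)^C|x-y|$ for some $C$, and can be evaluated at rational points to any given number of bits in polynomial time.
It is \textit{supermodular} if $f(x\land y)+f(x\lor y)\ge f(x)+f(y)$ for all $x,y$.
It is \textit{essentially quadratic} if
\[
	f(x)=\sum_{p}f_p(x_p)+\sum_{p<q}c_{pq}x_px_q
\]
for some functions $f_p$ and constants $c_{pq}$.
\end{Definition}

A sum of functions of one variable is called \textit{separable}.
In the binomial model and its two continuous versions, the law of each single asset is the same in all scenarios.
Hence a separable term only adds a constant to the price, and this constant is a sum of one-dimensional expectations.

Fix a finite family $\mathcal{F}$ of contracts.
An \textit{$\mathcal{F}$-portfolio} is a payoff
\[
	F(s)=\sum_k w_k\,f_k(s_{I_k}-K_k),
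\]
where $f_k\in\mathcal{F}$, $w_k\ge0$ is a weight, $I_k$ is a tuple of distinct assets and $K_k$ is a vector of strikes.

Let $V$ be one of $V_N$, $V_\infty$, $\Vc$.
An instance of the \textit{pricing problem} for $V$ consists of the moves, a portfolio $F$, the number $N$ if $V=V_N$, a threshold $\alpha$ and an accuracy $\varepsilon>0$.
All numbers are rational.
It is promised that $V(F)\ge\alpha+\varepsilon$ or $V(F)\le\alpha-\varepsilon$, and we must decide which holds.
The \textit{size} of an instance is its length in bits, plus $N$, plus $1/\varepsilon$, plus the absolute values of its moves, weights and strikes.
The word ``polynomial'' refers to this size, so that hardness is never caused by large numbers or by high precision.

\subsection{Upper bounds on the complexity}
\begin{Proposition}\label{prop_pspace}
For every $\mathcal{F}$, the three pricing problems are in PSPACE.
\end{Proposition}
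\begin{proof}
For $V_N$, evaluate \eqref{rec} depth first.
At each node, run through all simplexes and solve the linear equations for their risk neutral measures.
Rounding errors add up over the $N$ levels, so polynomially many bits suffice.
Lemma \ref{lem_rate} reduces $V_\infty$ to $V_N$.

For $\Vc$, apply Lemma \ref{lem_rate} to the uniform laws on $\{\pm\sqrt d\,Qe_j\mid j=1,\dots,d\}$, where $Q$ ranges over the square matrices whose $i$-th row has norm $\sigma_i$.
The covariance of such a law is $QQ^\top$.
We may replace these matrices by the matrices with entries in $\gamma\mathbb{Z}$ whose row norms are within $\gamma\sqrt d$ of $\sigma_i$.
The two sets are within distance $\gamma d$ of each other in the Frobenius norm, so the value of \eqref{rec} changes by at most a polynomial multiple of $\gamma$.
The new set can be enumerated in polynomial space.
\end{proof}

We use the inequality of \cite{Tchen}: among random vectors with given marginals, the comonotone one maximizes the expectation of every bounded continuous supermodular function.
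By clipping each coordinate, it extends to Gaussian marginals and functions of polynomial growth.

\begin{Proposition}\label{prop_super}
If all contracts in $\mathcal{F}$ are supermodular, the three pricing problems are in P.
\end{Proposition}
\begin{proof}
The portfolio $F$ is supermodular.
By Theorems 3.1 and 3.2 of \cite{MT}, the supremum in \eqref{rec} is always attained by the comonotone risk neutral measure.
Under this measure, a group of $r$ assets has at most $r+1$ possible moves.
The expectation of each contract is therefore a sum of at most $(N+1)^r$ terms.
Lemma \ref{lem_rate} gives $V_\infty$.
By Tchen's inequality, $\Vc(F)=E\,F(\sigma_1Z,\dots,\sigma_dZ)$ with $Z\sim{\rm N}(0,1)$, which is a one-dimensional integral.
\end{proof}

\begin{Proposition}\label{prop_quad}
If all contracts in $\mathcal{F}$ are essentially quadratic, the pricing problems for $V_N$ and $V_\infty$ are in NP, and that for $\Vc$ is in P.
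\end{Proposition}
\begin{proof}
Up to a separable term, $F(s)=\sum_{i<j}C_{ij}s_is_j$, and the coefficients are computed from mixed differences of the contracts.
Martingale increments are orthogonal, so the price of this part is $\max_{\Sigma\in\Theta}\sum_{i<j}C_{ij}\Sigma_{ij}$.
For $V_N$ and $V_\infty$ we have $\Theta=\Theta_\chi$, and a maximizing simplex is a certificate.
For $\Vc$ this is a semidefinite program over correlation matrices, which is solved to accuracy $\varepsilon$ in polynomial time \citep{GLS}.
\end{proof}

\section{Cubic payoff functions}
For a quadratic payoff, Market gains nothing by reacting to past prices.
We now show that a cubic payoff can force it to play an arbitrary game against chance.
The difficulty is that a European payoff does not see the order of the moves, so Market could try to observe all random outcomes before making any decision.
In this section $C$ and $c$ denote positive absolute constants.

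\subsection{Stochastic satisfiability}
Let $\varphi$ be a conjunction of at most $n$ clauses, each with at most three literals, in variables $y_1,z_1,\dots,y_n,z_n\in\{-1,1\}$.
We regard $\varphi$ as a function with values in $\{0,1\}$ and put
\[
	\val(\varphi)=\max_{y_1}E_{z_1}\cdots\max_{y_n}E_{z_n}\,\varphi ,
\]
where the $z_k$ are fair signs \citep{Papadimitriou}.
It is PSPACE-hard to distinguish $\val(\varphi)=1$ from $\val(\varphi)\le1/2$.
Indeed, every language in PSPACE has a public-coin interactive proof with perfect completeness and soundness error at most $1/2$ \citep{Shamir}.
The final test of the verifier becomes a set of clauses when the values of its gates are appended to the last message of the prover.
Dummy variables give the stated form.

We encode a play $(y_1,z_1,\dots,y_n,z_n)$ by a vector $w$ indexed by $\mathcal{A}=\{1,\dots,n\}\times\{-1,1\}^2$.
With $z_0=1$, set
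\[
	w_{k,z,y}=\begin{cases} z_k & ((z,y)=(z_{k-1},y_k)),\\ 0 & (\text{otherwise}).\end{cases}
\]
The four coordinates with first index $k$ form \textit{level} $k$.
Their sum is denoted by $R_k(w)$, and $R_0=1$.
The position of the nonzero coordinate of level $k$ depends on the preceding random sign.
This is what will enforce the order of the moves.

Let $\mathcal{V}$ be the set of codes of plays that satisfy $\varphi$.
It is defined by at most $6n$ constraints of three kinds.
\begin{itemize}
\item Each coordinate is in $\{-1,0,1\}$.
\item Level $k$ has exactly one nonzero coordinate, and its index $z$ equals $R_{k-1}(w)$.
\item Each clause is satisfied by the values read from the levels of its variables.
\end{itemize}
Each constraint involves at most twelve coordinates $w_{a_0},w_{a_1},\dots$.
The linear form $\sum_i3^iw_{a_i}$ is injective on vectors with entries in $\{-1,0,1\}$.
So the $j$-th constraint can be written as $\ell_j(w)\in\Lambda_j$, where $\ell_j$ is such a form and $\Lambda_j$ is a nonempty set of integers bounded by $3^{12}$.
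Put
\[
	\Pi(w)=\sum_j\dist(\ell_j(w),\Lambda_j)^2 .
\]

\begin{Lemma}\label{lem_pi}
\begin{itemize}
\item The function $\Pi$ vanishes on $\mathcal{V}$.
If $\mathcal{V}$ is empty, then $\Pi\ge c$.
Otherwise every $w$ is within $C\sqrt{\Pi(w)}$ of $\mathcal{V}$ in the maximum norm.
\item We have
\begin{equation}
	-\Pi(w)=q(w)+\sum_{m\in\mathcal{R}}(L_m(w))_+,\qquad L_m(w)=\beta_m+\sum_{a\in\mathcal{A}}\alpha_{ma}w_a, \label{relu}
\end{equation}
where $q$ is a quadratic polynomial and $|\mathcal{R}|\le Cn$.
All coefficients are integers, and their absolute values sum to at most $Cn$.
\end{itemize}
\end{Lemma}
\begin{proof}
Suppose $\sqrt{\Pi(w)}<3^{-12}$.
Rounding to $\hat w\in\{-1,0,1\}^{\mathcal{A}}$ moves each coordinate by at most $\sqrt{\Pi(w)}$.
Then $\dist(\ell_j(\hat w),\Lambda_j)$ is an integer smaller than one, so $\hat w\in\mathcal{V}$.
If $\sqrt{\Pi(w)}\ge3^{-12}$, the bound follows from $|w_a|\le1+\sqrt{\Pi(w)}$.

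For $\Lambda=\{\lambda_0<\lambda_1<\cdots\}$,
\[
	-\dist(t,\Lambda)^2=-(t-\lambda_0)^2+\sum_{i\ge1}\big((\lambda_i-\lambda_{i-1})(2t-\lambda_i-\lambda_{i-1})\big)_+ .
\]
Summing over the constraints gives \eqref{relu}.
\end{proof}

\subsection{Nearly orthogonal martingales respect the order of the moves}
Martingales that move one coordinate at a time go back to \cite{Aumann}.
The next lemma shows that such a martingale can end near $\mathcal{V}$ only by playing the game in the right order.

\begin{Lemma}\label{lem_order}
Suppose $\val(\varphi)\le1/2$.
Every continuous square integrable martingale $W$ in $\mathbb{R}^{\mathcal{A}}$ with $W(0)=0$ satisfies
\[
	E\,\Pi(W(1))+\sum_{a\ne a'}E\int_0^1|d\langle W_a,W_{a'}\rangle|\ \ge\ c\,n^{-12}.
\]
\end{Lemma}
\begin{proof}
Denote the left hand side by $\epsilon^2$.
We may assume that $\epsilon\le1$ and that $\mathcal{V}$ is nonempty.
Let $\hat W\in\mathcal{V}$ be nearest to $W(1)$ in the maximum norm, and let $e$ be their distance.
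By Lemma \ref{lem_pi}, $Ee^2\le C\epsilon^2$.
Write $h_k=(y_1,z_1,\dots,y_k,z_k)$ for the beginning of the play encoded by $\hat W$.
Fix $0<\delta\le1/4$ and put $\gamma=\delta^2/48$.

First, we show that the levels move one after another.
Consider the $O(n)$ processes
\[
	W_aW_{a'}\quad(a\ne a'\ \text{in the same level}),\qquad W_{k,z,y}\,(1-zR_{k-1}(W))\quad(k\ge2).
\]
The corresponding polynomials vanish on $\mathcal{V}$.
So each process has absolute value at most $C(e+e^2)$ at time one.
Each is also a martingale plus a process of expected total variation at most $\epsilon^2$.
By the inequalities of Doob and Markov, there is an event $\Omega_0$ with $P(\Omega_0^c)\le Cn\epsilon/\gamma$ on which all these processes are bounded by $\gamma$ on $[0,1]$.

Let $\tau_0=0$.
Let $\tau_k$ be the first time at which a coordinate of level $k$ has absolute value $1-\delta$, with $\tau_k=1$ if there is no such time.
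Consider a time $t\le\tau_k$ on $\Omega_0$.
If some coordinate of level $k$ has absolute value at least $1/8$, the other three are bounded by $8\gamma$, and $|R_k|\le1-\delta+24\gamma\le1-\delta/2$.
Otherwise $|R_k|\le1/2$.
In both cases every coordinate of level $k+1$ is bounded by $2\gamma/\delta\le\delta$.
Therefore, on $\Omega_0$,
\begin{equation}
	\tau_0\le\tau_1\le\dots\le\tau_n,\qquad |W_{k,z,y}(\tau_{k-1})|\le\delta\quad\text{for all }k,z,y. \label{ordered}
\end{equation}

Next, we show that $h_k$ is essentially known at time $\tau_k$.
Let $a_k$ be a coordinate of level $k$ with the largest absolute value at time $\tau_k$, and let $\theta_k\in\{-1,1\}$ be its sign.
Then $|W_{a_k}(\tau_k)|\ge1-\delta-e$, whether or not the threshold has been reached.
Optional stopping gives
\[
	P(\hat W_{a_k}\ne\theta_k)\le E[1-\theta_k\hat W_{a_k}]\le1-E|W_{a_k}(\tau_k)|+Ee\le\delta+C\epsilon .
\]
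If $\hat W_{a_k}=\theta_k$, the pair $(a_k,\theta_k)$ determines $(y_k,z_k)$.
Define $\tilde h_k$ by reading its $j$-th pair from $(a_j,\theta_j)$ if $\tau_j\le\tau_k$, and by taking $(1,1)$ otherwise.
Then $\tilde h_k$ is measurable at time $\tau_k$.
Outside an event of probability at most
\[
	\beta=Cn(\delta+\epsilon/\delta^2),
\]
both \eqref{ordered} and $\tilde h_k=h_k$ hold for all $k$.

Finally, let $v(h)\in[0,1]$ be the value of the game that remains after $h$.
Put $\Delta(h,y)=(v(h,y,1)-v(h,y,-1))/2$.
Since $v(h)$ is at least the average of $v(h,y,1)$ and $v(h,y,-1)$,
\[
	v(h_k)-v(h_{k-1})\le z_k\Delta(h_{k-1},y_k)=\sum_{z,y}\hat W_{k,z,y}\,\Delta(h_{k-1},y).
\]
Let $D_y=\Delta(\tilde h_{k-1},y)$ if all coordinates of level $k$ are bounded by $\delta$ at time $\tau_{k-1}$, and let $D_y=0$ otherwise.
Then $D_y$ is measurable at time $\tau_{k-1}$ and $|D_y|\le1/2$.
Replacing $\Delta(h_{k-1},y)$ by $D_y$ and $\hat W$ by $W(1)$, and using optional stopping, we get
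\[
	E[v(h_k)-v(h_{k-1})]\le\beta+2Ee+E\sum_{z,y}W_{k,z,y}(\tau_{k-1})D_y\le\beta+C\epsilon+2\delta .
\]
Now $v(h_n)=1$ and $v(h_0)\le1/2$.
Summation over $k$ yields $1/2\le Cn^2(\delta+\epsilon/\delta^2)$ with $C\ge1$.
The choice $\delta=1/(4Cn^2)$ gives $\epsilon\ge\delta^3$.
\end{proof}

\subsection{Construction of the payoff function}
It remains to express the two terms of Lemma \ref{lem_order} by a cubic payoff on assets that never stop moving.
A coordinate will be half the difference of two assets, so that it is at rest when they move together.
The positive parts in \eqref{relu} will be produced by Market itself.

\begin{Theorem}\label{th_cubic}
From $\varphi$ we can construct in polynomial time a rational number $\zeta=cn^{-12}$ and a polynomial $P$ in $O(n^2)$ variables with the following properties.
The coefficients of $P$ are rational and polynomially bounded, and its monomials have degree at most two or the form $s_is_j^2$ with $i\ne j$.
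\begin{itemize}
\item If $\val(\varphi)=1$, then $U_{\mathcal{C}}(P)\ge-\zeta$.
\item If $\val(\varphi)\le1/2$, then $U_{\mathcal{E}}(P)\le-3\zeta$.
\end{itemize}
\end{Theorem}
\begin{proof}
Let $4\zeta$ be the lower bound in Lemma \ref{lem_order}.
We use a reference asset $s_0$, an asset $s_u$ for each $u\in\mathcal{A}\cup\mathcal{R}$, and an asset $s_{au}$ for each pair with $a\in\mathcal{A}$, $u\in\mathcal{A}\cup\mathcal{R}$ and $u\ne a$.
Put $x_u=(s_0-s_u)/2$ and $x=(x_a)_{a\in\mathcal{A}}$.
For integers $H,M\ge1$ to be chosen, define
\begin{align*}
	P(s)={}&q(Hx)+\sum_{m\in\mathcal{R}}\Big(\beta_mx_m^2+\frac H8\sum_{a\in\mathcal{A}}\alpha_{ma}\,(s_ms_a^2-s_ms_0^2-s_0s_a^2)\Big)\\
	&-M\sum_{a,u}(s_a+s_u-s_0-s_{au})^2 .
\end{align*}

Let $S$ be an $\mathcal{E}$-martingale with correlations $\rho_{ij}(t)$.
Put $X_u=(S_0-S_u)/2$, $W=(HX_a)_{a\in\mathcal{A}}$ and
\[
	\kappa_{uu'}=\frac{d\langle X_u,X_{u'}\rangle}{dt}=\frac14(1-\rho_{0u}-\rho_{0u'}+\rho_{uu'}).
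\]
In particular $\kappa_{mm}=(1-\rho_{0m})/2\in[0,1]$.
It\^o's formula gives $E[S_i(1)S_j(1)^2]=2E\int_0^1S_j\rho_{ij}\,dt$.
Moreover,
\[
	X_a\kappa_{mm}+S_a\kappa_{am}=\frac14\,(S_0+S_a\rho_{am}-S_0\rho_{0m}-S_a\rho_{0a}).
\]
With $D^2=\sum_{a,u}E(S_a+S_u-S_0-S_{au})(1)^2$, we therefore have
\begin{align}
	E\,P(S(1))={}&E\,q(W(1))+\sum_mE\int_0^1L_m(W)\,\kappa_{mm}\,dt\nonumber\\
	&+H\sum_{m,a}\alpha_{ma}E\int_0^1S_a\kappa_{am}\,dt-MD^2. \label{ito}
\end{align}

Suppose $\val(\varphi)=1$.
Let $S_0$ be a Brownian motion.
Put $dS_u=-dS_0$ while $u$ is declared \textit{active}, and $dS_u=dS_0$ otherwise.
For $k=1,\dots,n$ in turn, choose $y_k$ by an optimal strategy for $\varphi$.
Keep only $a=(k,z_{k-1},y_k)$ active until $|W_a|=1$, and let $z_k$ be the value reached.
These stages end at a time $T$ with $ET=n/H^2$, and $W(T)\in\mathcal{V}$.
After time $T$, activate exactly those $m\in\mathcal{R}$ with $L_m(W(T))>0$.

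An index $a\in\mathcal{A}$ is never active together with another index.
Hence $S_{au}=S_a+S_u-S_0$ also has increments $\pm dS_0$.
Thus $S$ is a $\mathcal{C}$-martingale with $D=0$ and $\kappa_{am}=0$.
By \eqref{ito},
\[
	E\,P(S(1))=E\Big[q(W(1))+(1-T)_+\sum_m(L_m(W(1)))_+\Big].
\]
All coordinates of $W$ stay in $[-1,1]$.
If $T\le1$, then $\Pi(W(1))=0$, and the bracket is at least $-CnT$ by \eqref{relu}.
If $T>1$, it is at least $-Cn\ge-CnT$.
Hence $U_{\mathcal{C}}(P)\ge-Cn^2/H^2$.
This is at least $-\zeta$ for a suitable $H=O(n^7)$.

Suppose $\val(\varphi)\le1/2$, and let $S$ be any $\mathcal{E}$-martingale.
Let $e_{au}\le4$ be the instantaneous volatility of $S_a+S_u-S_0-S_{au}$.
The variance rate of $S_a+S_u-S_0$ is $1+8\kappa_{au}$, and that of $S_{au}$ is one.
The triangle inequality gives $|8\kappa_{au}|\le e_{au}(2+e_{au})\le6e_{au}$.
Consequently,
\[
	\sum_{a,u}E\int_0^1\kappa_{au}^2\,dt\le D^2 .
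\]
By the Cauchy-Schwarz inequality, the third term of \eqref{ito} is at most $CnHD$, and
\[
	\sum_{a\ne a'}E\int_0^1|d\langle W_a,W_{a'}\rangle|\le4nH^2D .
\]
By Jensen's inequality, the second term of \eqref{ito} is at most $\sum_mE(L_m(W(1)))_+$.
So the first two terms sum to at most $-E\,\Pi(W(1))$.
Lemma \ref{lem_order} now gives
\[
	E\,P(S(1))\le-4\zeta+CnH^2D-MD^2\le-4\zeta+\frac{C^2n^2H^4}{4M}.
\]
This is at most $-3\zeta$ for a suitable $M=O(n^{42})$.
\end{proof}

\section{Classification of contracts}
We next show that the polynomial of Theorem \ref{th_cubic} can be imitated by long positions in given contracts.
Constants may now depend on the fixed family $\mathcal{F}$.

\subsection{Local structure of a contract}
A \textit{smoothing} of a contract is its convolution with a compactly supported, piecewise polynomial probability density of class $C^4$ with rational data.
Its derivatives up to order four have polynomial growth.
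At a fixed rational point they can be computed to accuracy $\delta$ in time polynomial in $1/\delta$.

\begin{Lemma}\label{lem_local}
\begin{itemize}
\item If $f$ is not supermodular, there are a smoothing $g$ of $f$, a rational point $s^*$ and indices $p\ne q$ such that
$h(x,y)=g(s^*+xe_p+ye_q)$ satisfies $h_{xy}(0,0)<0$.
\item If $\tilde f$ is not essentially quadratic, there are a smoothing $\tilde g$ of $\tilde f$, a rational point $\tilde s$, an index $p$ and a rational vector $v$ with $v_p=0$ such that
$\tilde h(x,y)=\tilde g(\tilde s+xe_p+yv)$ satisfies $\tilde h_{xyy}(0,0)\ne0$.
\end{itemize}
\end{Lemma}
\begin{proof}
Both properties are expressed by mixed second differences, so they are preserved under pointwise limits.
If a contract lacks one of them, then so does some smoothing.
A smooth function is supermodular exactly when its mixed second derivatives are nonnegative, which proves the first statement.

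A smooth function is essentially quadratic exactly when its mixed second derivatives are constant.
Thus $\partial_p\partial_q\partial_{q'}\tilde g(\tilde s)\ne0$ at some rational point, with $p\ne q$.
After exchanging $p$ and $q$ if necessary, we also have $p\ne q'$.
Then the quadratic form $v\mapsto\partial_p\partial_v^2\tilde g(\tilde s)$ is not zero on $\{v_p=0\}$.
\end{proof}

A large position in $h$ ties two assets together with opposite signs.
It is important that the error in the next lemma is exponentially small.
A Taylor approximation would not survive multiplication by the large weights that we need.

\begin{Lemma}\label{lem_tie}
Let $h$ be as in Lemma \ref{lem_local}.
For $0<\mu,\mu'\le1$ and standard normal variables $Z,Z'$ with any joint law,
\[
	E\,h(\mu Z,\mu'Z')\le E\,h(\mu Z,-\mu'Z)-c\mu\mu'E(Z+Z')^2+Ce^{-c/\max(\mu,\mu')^2}.
\]
\end{Lemma}
\begin{proof}
Choose $c_0>0$ and a closed square around the origin on which $h_{xy}\le-2c_0$.
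Then $h(x,y)+2c_0xy$ is submodular on the square.
Clipping both coordinates extends it to a bounded continuous submodular function $\hat h$ on $\mathbb{R}^2$.
Tchen's inequality for the supermodular function $\hat h(x,-y)$ gives
\[
	E\,\hat h(\mu Z,\mu'Z')\le E\,\hat h(\mu Z,-\mu'Z).
\]
The difference $h+2c_0xy-\hat h$ vanishes on the square and has polynomial growth.
Under either coupling, its expected absolute value is at most $Ce^{-c/\max(\mu,\mu')^2}$.
Since $2(1+EZZ')=E(Z+Z')^2$, the lemma follows.
\end{proof}

\subsection{Simulation of cubic payoffs}
\begin{Proposition}\label{prop_sim}
Suppose that $\mathcal{F}$ contains a contract that is not supermodular.
Let $P$ be a polynomial with rational coefficients whose monomials have degree at most two.
If $\mathcal{F}$ contains a contract that is not essentially quadratic, monomials $s_is_j^2$ with $i\ne j$ are also allowed.
Given $P$ and $\varepsilon>0$, we can construct a symmetric model, an $\mathcal{F}$-portfolio $F$ and a rational number $\alpha$ such that
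\[
	|V_\infty(F)-\alpha-U_{\mathcal{C}}(P)|\le\varepsilon,\qquad|\Vc(F)-\alpha-U_{\mathcal{E}}(P)|\le\varepsilon .
\]
The running time and the size of the output are polynomial in the length of $P$, the absolute values of its coefficients and $1/\varepsilon$.
\end{Proposition}
\begin{proof}
Until the last step, we allow positions in the smoothings $g,\tilde g$, and we allow some of their arguments to be constant.

First, we approximate $P$ by terms in which assets may be repeated and negated.
Let $X_1,\dots,X_d$ be standard normal variables with any joint law, and let $\lambda>0$ be small.
By Taylor's formula, up to explicit separable polynomials,
\begin{align*}
	h(\pm\lambda X_i,\lambda X_j)&=\pm\lambda^2h_{xy}(0,0)X_iX_j+O(\lambda^3),\\
	\tilde h(\pm\lambda X_i,\lambda X_j)+\tilde h(\pm\lambda X_i,-\lambda X_j)&=\pm\lambda^3\tilde h_{xyy}(0,0)X_iX_j^2+O(\lambda^4).
\end{align*}
The remainders are bounded in $L^1$ uniformly in the joint law.
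Both signs are available, so every non-separable monomial of $P$ is obtained with a positive weight and with relative error $O(\lambda)$.
For every sufficiently small inverse polynomial $\lambda$, we thus get a function
\[
	G(X)=\sum_kw_k\,g_k\big(s_k^*+(\lambda_{kp}X_{i(k,p)})_p\big),\qquad g_k\in\{g,\tilde g\},\quad w_k\ge0,
\]
and a computable constant $\alpha_0$ such that
\begin{equation}
	|E\,G(X)-E\,P(X)-\alpha_0|\le\varepsilon/4 \label{taylor}
\end{equation}
for every joint law.
The weights are polynomially bounded, and each $\lambda_{kp}$ is zero or satisfies $c\lambda\le|\lambda_{kp}|\le C\lambda$.

Second, we remove the repetitions and the signs.
For each $i$, take two assets of volatility $\lambda$, with terminal values $\lambda X_i$ and $\lambda\bar X_i$.
For each nonzero $\lambda_{kp}$, take an asset of volatility $|\lambda_{kp}|$, with terminal value $|\lambda_{kp}|Y_{kp}$.
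All of $X_i,\bar X_i,Y_{kp}$ are standard normal in every scenario.
We call the following pairs \textit{tied}:
\[
	(X_i,\bar X_i),\qquad(X_{i(k,p)},Y_{kp})\ \text{if }\lambda_{kp}<0,\qquad(\bar X_{i(k,p)},Y_{kp})\ \text{if }\lambda_{kp}>0 .
\]
Define
\[
	F_0=\sum_kw_k\,g_k\big(s_k^*+(|\lambda_{kp}|Y_{kp})_p\big)+\sum_{(Z,Z')\ {\rm tied}}\frac M{\mu\mu'}\,h(\mu Z,\mu'Z'),
\]
where $\mu,\mu'$ are the volatilities of the two tied assets.
If $Z'=-Z$ for all tied pairs, the first sum equals $G(X)$.
The expectation of the second sum is then a constant $\alpha_1$, which is a sum of one-dimensional integrals.

In an arbitrary scenario, put $D^2=\sum E(Z+Z')^2$, summed over the tied pairs.
By the growth condition and the Cauchy-Schwarz inequality, the expectation of the first sum is at most $E\,G(X)+AD$, where $A$ is polynomially bounded and independent of $M$.
By Lemma \ref{lem_tie},
\[
	E\,F_0\le E\,G(X)+\alpha_1+AD-cMD^2+CM\nu\lambda^{-2}e^{-c/\lambda^2},
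\]
where $\nu$ is the number of tied pairs.
Take $M$ of order $A^2/\varepsilon$ so that $AD-cMD^2\le\varepsilon/8$ for all $D$.
The factor $M\nu\lambda^{-2}$ is polynomial in the input and in $1/\lambda$.
So an inverse polynomial $\lambda$ makes the last term at most $\varepsilon/8$.

After the assets are divided by their volatilities, the scenarios are the $\mathcal{C}$-martingales for $V_\infty$ and the $\mathcal{E}$-martingales for $\Vc$.
Both classes are closed under deleting coordinates and under appending signed copies of coordinates.
Hence every scenario for $X$ extends to one with exact ties, and every scenario for all assets restricts to one for $X$.
Together with \eqref{taylor}, this proves both estimates for $F_0$, with $\alpha_0+\alpha_1$ in place of $\alpha$ and with error $\varepsilon/2$.

Finally, replace each smoothing by a Riemann sum of mesh $\eta$.
This is a combination of $O(\eta^{-r})$ translates of the original contract with nonnegative weights.
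Replace each constant argument by that constant plus a new asset of volatility $\eta$.
Per unit of weight, these operations change the expectation by $O(\eta)$ in every scenario.
For an inverse polynomial $\eta$ we obtain an $\mathcal{F}$-portfolio $F$ within $\varepsilon/4$ of $F_0$.
Let $\alpha$ approximate $\alpha_0+\alpha_1$ within $\varepsilon/4$.
\end{proof}

\subsection{The classification theorem}
We can now combine the upper bounds of Section 2 with Theorem \ref{th_cubic} and Proposition \ref{prop_sim}.

\begin{Theorem}\label{th_main}
Let $\mathcal{F}$ be a finite family of contracts.
\begin{itemize}
\item[(i)] If all contracts in $\mathcal{F}$ are supermodular, the pricing problems for $V_N$, $V_\infty$ and $\Vc$ are in P.
\item[(ii)] If all contracts are essentially quadratic and some contract is not supermodular, the problems for $V_N$ and $V_\infty$ are NP-complete, and the problem for $\Vc$ is in P.
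\item[(iii)] In every other case, all three problems are PSPACE-complete.
\end{itemize}
The hardness statements hold already for symmetric models.
\end{Theorem}
\begin{proof}
The upper bounds are Propositions \ref{prop_pspace}, \ref{prop_super} and \ref{prop_quad}.

In case (ii), take a graph with $m$ edges and maximum cut size $m^*$.
The polynomial $P=-\sum s_is_j$, summed over the edges, has $U_{\mathcal{C}}(P)=2m^*-m$.
Proposition \ref{prop_sim} with $\varepsilon=1/4$ reduces the maximum cut problem to pricing for $V_\infty$.

In case (iii), some contract is not supermodular and some contract is not essentially quadratic.
Apply Proposition \ref{prop_sim} with $\varepsilon=\zeta/4$ to the polynomial of Theorem \ref{th_cubic}, and recall that $U_{\mathcal{C}}\le U_{\mathcal{E}}$.
Both $V_\infty(F)$ and $\Vc(F)$ are at least $\alpha-5\zeta/4$ if $\val(\varphi)=1$.
Both are at most $\alpha-11\zeta/4$ if $\val(\varphi)\le1/2$.

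In both cases, Lemma \ref{lem_rate} transfers the gap from $V_\infty$ to $V_N$ with a polynomial $N$.
\end{proof}

The lower hedging price of $F$ is $-V(-F)$, so it is classified by applying the theorem to the negatives of the contracts.
Table \ref{tab} lists some standard examples.

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\hline
Contract & Payoff & Upper price & Lower price\\
\hline
Option on the minimum & $(\min_px_p)_+$ & P & PSPACE-complete\\
Basket option & $(\sum_px_p)_+$ & P & PSPACE-complete\\
Option on the maximum & $(\max_px_p)_+$ & PSPACE-complete & P\\
Spread option & $(x_1-x_2)_+$ & PSPACE-complete & P\\
Product & $x_1x_2$ & P & NP-complete\\
\hline
\end{tabular}
\caption{Complexity of pricing long portfolios of one contract on a fixed number $r\ge2$ of assets in the lattice binomial model. For $\Vc$, the entry NP-complete becomes P.}
\label{tab}
\end{table}

\subsection{Spread options with equal volatilities}
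The proof of Proposition \ref{prop_sim} needs small volatilities because it uses the contract only near one point.
For spread options this can be avoided.

\begin{Corollary}\label{cor_spread}
For portfolios of options $(s_i-s_j-K)_+$, the three pricing problems are PSPACE-complete already for $\chi=\{-1,1\}^d$.
\end{Corollary}
\begin{proof}
Let $P$ be the polynomial of Theorem \ref{th_cubic}, and put $\psi(t)=t^3+3Rt^2$.
The function $\psi$ is convex on $[-R,R]$.
Up to separable polynomials,
\[
	\pm2s_is_j=(s_i\pm s_j)^2,\qquad\pm6s_is_j^2=\psi(\pm s_i+s_j)+\psi(\pm s_i-s_j).
\]
Introduce a partner $\bar s_i$ for each asset and write it in place of $-s_i$, so that every argument above is a difference of two assets.
Add the terms $M(s_i-\bar s_i)^2$, which equal $-M(s_i+\bar s_i)^2$ up to separable polynomials.

Put $D^2=\sum_iE(S_i(1)+\bar S_i(1))^2$.
As in Proposition \ref{prop_sim}, Market gains at most $AD-MD^2\le A^2/(4M)$ by violating the ties, where $A$ is polynomial in $n$ and $R$.
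A polynomial $M$ makes this at most $\zeta/8$.

We now have a nonnegative combination of functions of differences, each convex on $[-R,R]$.
On this interval, each is an affine function plus $\int_{-R}^R(t-K)_+\,\omega(K)\,dK$, where $\omega\ge0$ is its second derivative.
A difference of two standard normal variables leaves $[-R,R]$ with probability at most $4e^{-R^2/8}$.
So $R=Cn$ and a Riemann sum of inverse polynomial mesh give a further error of at most $\zeta/8$.
Affine terms are separable, and Lemma \ref{lem_rate} gives the result for $V_N$.
\end{proof}

\subsection{Size of superreplicating strategies}
Say that $\mathcal{F}$ has \textit{small hedges} if every instance of the $N$-round problem has a strategy that superreplicates $F$ from capital $V_N(F)+\varepsilon$ and is computed by a Boolean circuit of polynomial size.
No bound is placed on the time needed to find the circuit.

\begin{Corollary}
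In cases (i) and (ii) of Theorem \ref{th_main}, $\mathcal{F}$ has small hedges.
In case (iii) it does not, unless ${\rm PSPACE}=\Sigma_2^p$.
\end{Corollary}
\begin{proof}
In case (i), the functions $v_k$ in \eqref{rec} are supermodular, and they are computable to any number of bits as in Proposition \ref{prop_super}.
In each round, interpolate the next value function affinely on the simplex of the comonotone measure.
The interpolant dominates it on $\chi$ \citep{Lovasz}, and its slope is the hedge.

In case (ii), the separable part is replicated asset by asset.
The increment of $\sum C_{ij}S_{n,i}S_{n,j}$ is a trading gain plus $\sum C_{ij}x_{n,i}x_{n,j}$.
The latter is covered in every round by one fixed solution of the single-round linear program.
After the $C_{ij}$ are rounded, a basic solution has polynomially many bits.

In case (iii), suppose that small hedges exist, and use them with accuracy $\varepsilon/2$.
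Under the promise, $V_N(F)\le\alpha-\varepsilon$ holds exactly when some circuit of polynomial size superreplicates $F$ from capital $\alpha$ on all paths.
It suffices to check each path to accuracy $\varepsilon/4$, which takes polynomial time.
So the complement of a PSPACE-complete problem is in $\Sigma_2^p$.
\end{proof}

\section{Trinomial moves and American options}
In this section we start from a hard portfolio of Corollary \ref{cor_spread} on $\{-1,1\}^d$.
We write it as
\[
	F(s)=\sum_{m=1}^J(L_m(s))_+,\qquad L_m(s)=\beta_m+\sum_i\alpha_{mi}s_i ,
\]
where each $L_m$ involves two assets.
Let $A$ be the sum of the absolute values of all coefficients.
The size of the new instances again includes the absolute values of their coefficients.

\subsection{Supermodular payoffs with three moves}
\begin{Theorem}
For move sets $\{-1,1\}^d\times\{-1,0,1\}^J$, the pricing problems for $V_N$ and $V_\infty$ are PSPACE-hard for explicitly given sums of supermodular functions of at most two variables.
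\end{Theorem}
\begin{proof}
Denote the trinomial assets by $y_1,\dots,y_J$.
For $0<\gamma<1$, put
\[
	G(s,y)=\sum_mL_m(s)\min\Big(\frac{|y_m|}\gamma,1\Big)+\frac1\gamma\sum_{m,i}|\alpha_{mi}|\,(s_iy_m-y_m^2).
\]
The terms that contain both $s_i$ and $y_m$ add up to $s_i$ times a nondecreasing function of $y_m$, which is supermodular.
All other terms depend on one variable.

We have $xx'\le(x')^2$ for $x\in\{-1,1\}$ and $x'\in\{-1,0,1\}$.
Hence $E[S_i(1)Y_m(1)]\le E[Y_m(1)^2]$ in every scenario.
The first sum in $G$ is at most $F(s)$.
Therefore $V_\infty(G)\le V_\infty(F)$.

Conversely, let $S$ be a $\mathcal{C}$-martingale.
Keep $Y_m=0$ until time $1-\gamma$.
If $L_m(S(1-\gamma))>0$, then let $Y_m$ follow an independent Brownian motion until $|Y_m|=\gamma$, and otherwise keep it at zero.
This scenario is admissible because products of risk neutral measures are risk neutral.
The mean hitting time is $\gamma^2$, so an activated $Y_m$ fails to reach $\pm\gamma$ in time with probability at most $\gamma$.
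The second sum in $G$ has expectation at least $-A\gamma$.
By the Cauchy-Schwarz inequality, the failures and the motion of $S$ after time $1-\gamma$ cost at most $CA\sqrt\gamma$.
Hence $V_\infty(G)\ge V_\infty(F)-CA\sqrt\gamma$.
Take $\gamma$ inverse polynomial, and apply Lemma \ref{lem_rate} for $V_N$.
\end{proof}

\subsection{American options with affine exercise values}
An American option is given by exercise values $\Phi_0,\dots,\Phi_N:\mathbb{R}^d\to\mathbb{R}$.
Its upper hedging price is the least initial capital from which Investor can hold at least $\Phi_n(S_n/\sqrt N)$ after every round $n$.
It is computed by \eqref{rec}, with a maximum against the exercise value in each step.
Thus it equals the supremum of $E\,\Phi_\tau(S_\tau/\sqrt N)$ over martingale laws and stopping times $\tau\le N$.

\begin{Theorem}\label{th_am}
Let $\chi=\{-1,1\}^d$.
\begin{itemize}
\item The pricing problems for $V_N$ and $V_\infty$ are PSPACE-hard for a single European option on the maximum of a list of affine functions, each involving at most three assets.
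\item The $N$-round pricing problem is PSPACE-hard for American options whose exercise values $\Phi_n$ are affine functions depending on $n$.
\end{itemize}
\end{Theorem}
\begin{proof}
We add one asset $y$, whose last digits will select a term of $F$ at random.
Let $R$ and $1/\gamma$ be positive integers.
Put $t_l=l\gamma$ for $|l|\le R/\gamma$, and let $m(l)\in\{1,\dots,J\}$ be congruent to $l$ modulo $J$.
Define
\[
	\Psi(s,y)=\max_l\big\{M(2t_ly-t_l^2)+J\,(L_{m(l)}(s))_+\big\},\qquad\psi(y)=\max_l\,(2t_ly-t_l^2).
\]
Then $\Psi$ is a maximum of affine functions of the required form.
The maximum in $\psi$ is attained at the index $l(y)$ of the grid point nearest to $y$.

We always have $0\le\Psi-M\psi\le J\max_m|L_m|$.
If $y$ is at distance at least $\eta$ from all midpoints of the grid, and $J\max_m|L_m(s)|\le2M\gamma\eta$, then
\begin{equation}
	\Psi(s,y)=M\psi(y)+J\,(L_{m(l(y))}(s))_+ . \label{select}
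\end{equation}
In every continuous-time scenario, the terminal values violate these conditions with probability at most
$\pi=C(R\eta/\gamma+JA/(M\gamma\eta))$.
So \eqref{select} holds in expectation with error at most $JA\sqrt\pi$.

Let $0<\theta<1$.
Given the past at time $1-\theta$, the variable $Y(1)$ is normal with variance $\theta$.
A shift by at most $J\gamma$ changes this law by at most $J\gamma/\sqrt\theta$ in total variation.
Hence the index of the point of $\gamma\mathbb{Z}$ nearest to $Y(1)$ falls in each residue class modulo $J$ with conditional probability within $J\gamma/\sqrt\theta$ of $1/J$.
This index is $l(Y(1))$ unless $|Y(1)|>R$.
Replacing $S(1)$ by $S(1-\theta)$ and back, we obtain, uniformly over scenarios,
\[
	\big|E\,\Psi-M\,E\,\psi(Y(1))-E\,F(S(1))\big|\le CJA\Big(\sqrt\pi+\sqrt\theta+\frac1R+\frac{J\gamma}{\sqrt\theta}\Big).
\]
Choose $\theta,R,\gamma,\eta,M$ in this order.
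Polynomial and inverse polynomial values make the right hand side smaller than any prescribed inverse polynomial.
Since $E\,\psi(Y(1))$ is a known constant, the first statement follows, with Lemma \ref{lem_rate} for $V_N$.

For the second statement, write $\Psi=\max(\ell_1,\dots,\ell_Q)$ with affine $\ell_j$ and take $N>Q$.
Put $\Phi_{N-Q+j}=\ell_j$ for $j=1,\dots,Q$, and $\Phi_n=\ell_1$ for $n\le N-Q$.
By optional stopping, the American price is at most $V_N(\Psi)$.
On the other hand, the holder can choose the largest $\ell_j$ after round $N-Q$ and exercise on its date.
This yields $E\,\Psi(S_{N-Q}/\sqrt N)$, where $S$ now includes the added asset.
Each scaled price moves by at most $Q/\sqrt N$ in the last $Q$ rounds.
So the two prices agree to the required accuracy for a polynomial $N$.
\end{proof}

Affine functions are both submodular and supermodular.
Therefore, unless ${\rm P}={\rm PSPACE}$, no notion of supermodularity that admits all date-dependent affine exercise values can make American options tractable.

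\section{Conclusion}
We classified all finite families of contracts by the complexity of pricing their long portfolios.
In the lattice binomial model and its limit, supermodularity is necessary as well as sufficient for a polynomial algorithm, unless ${\rm P}={\rm NP}$.
Outside this class the problem is a maximum cut type problem for essentially quadratic contracts, and it is PSPACE-complete for all others.
Third moves and early exercise make even supermodular payoffs PSPACE-hard.

Our lower bounds concern inverse polynomial accuracy.
We do not know whether PSPACE-hardness persists when the error is a fixed fraction of the total weight of the portfolio.

We also have no complete classification when all volatilities are equal, when assets have three or more moves, or when American exercise values do not depend on the date.
Corollary \ref{cor_spread} and Section 5 give hard examples for the first two settings, and the third remains open.

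\appendix

\section{Rate of convergence}
Here we prove Lemma \ref{lem_rate} by the regularization method of \cite{Krylov}, keeping track of the dimension.

\begin{proof}[Proof of Lemma \ref{lem_rate}]
Compose $F$ with the projection onto the ball of radius $R$.
This changes $F(s)$ by at most $A(1+2|s|)^k|s|^2/R$.
By Burkholder's inequality, both $v_N(0)$ and $U_\Theta(F)$ change by at most a polynomial in $A$ and $B$ divided by $R$.
The new payoff is Lipschitz with a constant $L$ that is polynomial in $A$ and $R$.
It therefore suffices to prove, for $L$-Lipschitz $F$, that
\[
	|v_N(0)-U_\Theta(F)|\le C\sqrt d\,LB\,N^{-1/6}.
\]
By scaling, assume $L=B=1$.
Put $h=1/N$ and $\delta=h^{1/6}$.

For $t\ge0$, let $u(t,s)$ be the supremum of $E\,F(s+S(t))$ over $\Theta$-martingales.
Let $v(t,s)=v_{\lfloor t/h\rfloor}(s)$, where \eqref{rec} is continued for all $k$.
Each $w\in\{u,v\}$ is $1$-Lipschitz in $s$ and satisfies $|w(t,s)-w(t',s)|\le(|t-t'|+h)^{1/2}$, because ${\rm Tr}\,\Sigma\le1$ on $\Theta$.
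Define
\[
	w^\delta(t,s)=E\,w(t+\delta^2\tau,s+\delta Z),
\]
where $Z\sim{\rm N}(0,I_d)$ and $\tau$ is independent of $Z$ with a fixed smooth density supported in $(0,1)$.
Then $|w^\delta-w|\le C\sqrt d\,\delta$.
Differentiating the kernel, and subtracting the constant $w(t,s)$ under the integral, gives
\[
	|\partial_t^i\partial_e^jw^\delta|\le C\sqrt d\,\delta^{1-2i-j}\qquad(1\le i+j\le3)
\]
for every unit vector $e$.
Write $\mathcal{L}_\Sigma=\frac12{\rm Tr}(\Sigma\nabla^2)-\partial_t$.
For $p\in\mathcal{P}$ with covariance $\Sigma$, Taylor's formula yields
\begin{align}
	&\big|E_p\,w^\delta(t,s+\sqrt h\,x)-w^\delta(t+h,s)-h\,\mathcal{L}_\Sigma w^\delta(t,s)\big|\nonumber\\
	&\qquad\le C\sqrt d\,(h^{3/2}\delta^{-2}+h^2\delta^{-3})\le C\sqrt d\,h\delta . \label{consist}
\end{align}

The inequality $v(t+h,s)\ge E_p\,v(t,s+\sqrt h\,x)$ is inherited by $v^\delta$.
By \eqref{consist} and convexity, $\mathcal{L}_\Sigma v^\delta\le C\sqrt d\,\delta$ for all $\Sigma\in\Theta$.
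It\^o's formula for $v^\delta(1-t,S(t))$ then gives $u(1,0)\le v(1,0)+C\sqrt d\,\delta$.

Conversely, a $\Theta$-martingale may use a constant covariance $\Sigma$ for a time $t'$ and then continue nearly optimally.
Hence
\[
	u(t+t',s)\ge E\,u(t,s+\sqrt{t'}\,\Sigma^{1/2}Z).
\]
This inequality is inherited by $u^\delta$, and letting $t'\to0$ shows that $\mathcal{L}_\Sigma u^\delta\le0$.
By \eqref{consist} and induction on $k$,
\[
	v_k\le u^\delta(kh,\cdot)+C\sqrt d\,\delta\,(1+kh).
\]
Taking $k=N$ completes the proof.
\end{proof}

\end{document}
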